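\documentclass[reqno,11pt]{amsart}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\xspace}{{\mathcal{X}_{space}}}
\newcommand{\xobst}{{\mathcal{X}_{obst}}}
\newcommand{\xfree}{{\mathcal{X}_{free}}}
\newcommand{\xobddry}{{\partial\xobst}}
\newcommand{\F}[1]{\mathcal{F}_{#1}}
\newcommand{\R}[1]{\mathcal{R}_{#1}}
\newcommand{\clr}{\textnormal{\textsc{clr}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}

\title[Envelope Generators]{A Short Proof of the Envelope Generator Theorem
for Clearance Functions}
\author{Claude}
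\date{Autonomous unpublished manuscript}
\keywords{Differential inclusion, Minimal time function, Capture basin}
\subjclass[2020]{93C10, 49N60, 93B03}

\begin{document}

\begin{abstract}
We give a short, self--contained proof of a theorem of Armstrong, Denny and
LeCrone on discontinuities of clearance, the least cost of steering a control
system into a closed obstacle. The theorem concerns an obstacle boundary point
that can be reached from free space, and left for free space, at arbitrarily
small cost. If the minimal Hamiltonian is positive there in some direction, a
tangent ball in that direction contains no point of first contact with the
obstacle, and free space is connected in small balls about the point, then
discontinuities with arbitrarily small clearance accumulate at the point.
The proof integrates two pointwise inequalities and takes a boundary point of
one closed set. It requires locally bounded, convex velocity sets with closed
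graph, but no Lipschitz or growth condition.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the clearance function of a nonlinear control system, which
assigns to each state the least cost of reaching a closed obstacle. Our aim is
to simplify the proof of the main result of Armstrong, Denny and LeCrone
\cite[Theorem 5.12]{ADL22}. That theorem gives conditions under which a boundary
point of the obstacle is an \emph{envelope generator}, that is, a limit of free
space discontinuities whose clearance tends to zero.

The question comes from motion planning \cite{L06}, where clearance measures the
safety of a state in a way that accounts for the dynamics. A vehicle that cannot
stop, and is about to pass a corner, illustrates the phenomenon. From some states
it can still strike the wall almost at once, while from neighboring states it is
certain to miss the corner.

For unit running cost, clearance is the minimal time function, whose regularity
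has a large literature (see \cite{CS15,WZ98}, and \cite{CQS97} for systems
without local controllability). The set of states that can be steered to a
target within a given region is the \emph{capture basin} of viability theory
\cite{A01}, and boundaries of such sets have been studied as barriers in target
problems and differential games \cite{C97,Q92}. The only earlier proof of the
envelope generator theorem that we know is the original one. It establishes
uniform propagation of trajectories and a quantitative non--return property
\cite[3.1--3.4]{ADL22}, and applies the latter at two nested scales, uniformly
over a ball, to open a gap in the values of clearance. It also relies on the
existence of optimal trajectories and on a characterization of all free space
discontinuities \cite[Proposition 2.3(c), Theorem 5.3]{ADL22}.

We keep three ideas from \cite{ADL22}: the distance to the center of a tangent
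ball decreases along trajectories, a first contact with the obstacle cannot occur
in that ball, and connectedness turns a gap in clearance into a discontinuity.
The simplification is to work with a single local capture basin $A$, and to
bound cost directly by the decrease of the signed distance $g$ to the ball. Near
the boundary point this gives constants $C,\delta>0$ with
\[
    \clr \le Cg \quad\text{on } A,
    \qquad\qquad
    \clr \ge \delta \quad\text{at free states outside } A.
\]
Thus clearance jumps at every nearby free boundary point of $A$. The same
inequality $\clr\le Cg$ shows that $A$ misses the ball, which is how such a
boundary point is found. The non--return property, the nested scales, optimal
trajectories and the characterization of discontinuities are no longer needed.

The paper is arranged as follows. Section~\ref{sec:setting} fixes the setting
and recalls, with proof, the classical compactness of trajectories.
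Section~\ref{sec:ham} derives the cost estimates from positivity of the minimal
Hamiltonian. Section~\ref{sec:disc} contains the main result,
Theorem~\ref{thm:main}, followed by an example. The hypotheses at the boundary
point are exactly those of \cite{ADL22}. The Lipschitz and growth assumptions
made there are dropped, and the conclusion gains a linear rate and a uniform
lower bound on the jump. No result of \cite{ADL22} is used.

\section{Setting and Assumptions}\label{sec:setting}

We follow the notation of \cite{ADL22}. The state space is a locally compact set
$\xspace\subseteq\mathbb{R}^n$, for instance $\mathbb{R}^n$ itself (compactness
of closed balls is also used throughout \cite{ADL22}). Open balls $B_r(x)$,
closures and boundaries are taken in $\xspace$. The {\bf obstacle} is a closed
set $\xobst\subset\xspace$, and its complement $\xfree$ is {\bf free space}. The
dynamics are given by velocity sets $F(x)\subset\mathbb{R}^n$, with
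{\bf minimal Hamiltonian}
\[
    h_F(x,\xi) := \inf_{v\in F(x)} \langle v,\xi\rangle .
\]
Of the three standing hypotheses in \cite{ADL22}, we need only the first.

\begin{ass}[Standing Hypothesis]\label{ass:SH}
Each $F(x)$ is nonempty and convex, and $F$ has closed graph and is bounded on
compact sets. Consequently
\[
    \Gamma_K := \{(z,v) : z\in K,\ v\in F(z)\}
\]
is compact whenever $K\subseteq\xspace$ is compact.
\end{ass}

An {\bf admissible trajectory} is an absolutely continuous curve
$\pi:[0,T_\pi]\to\overline{\xfree}$ with $\dot\pi(t)\in F(\pi(t))$ for a.e.\ $t$.
We write $\Pi(x,y)$ for the set of those running from $x$ to $y$. Given a running
cost $\psi$, continuous and positive on the graph of $F$, the cost of $\pi$ is
\[
    c_\pi := \int_0^{T_\pi}\psi(\pi(t),\dot\pi(t))\,dt .
\]

\begin{definition}
With $\inf\emptyset=\infty$, the {\bf cost--distance} and the {\bf clearance} are
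\[
    d_c(x,y) := \inf_{\pi\in\Pi(x,y)} c_\pi,
    \qquad
    \clr(x) := \inf_{y\in\xobst} d_c(x,y).
\]
For $\rho>0$, the {\bf forward} and {\bf reverse reachable sets} are
\[
    \F{\rho}(x) := \{y : d_c(x,y)<\rho\},
    \qquad
    \R{\rho}(x) := \{y : d_c(y,x)<\rho\}.
\]
\end{definition}

The next fact is textbook material (see \cite[Chapter 4]{CLSW98}). We include the
usual argument for completeness.

\begin{proposition}[Compactness of trajectories]\label{prop:compact}
Suppose that $\pi_k\in\Pi(x_k,y_k)$ stay in a compact set $K$, that the times
$T_{\pi_k}$ are bounded, and that $x_k\to x$. Then there are a subsequential
limit $y$ of $(y_k)$ and a trajectory $\pi\in\Pi(x,y)$ that stays in $K$.
\end{proposition}

\begin{proof}
Extend the $\pi_k$ by constants to a common interval. They are uniformly
Lipschitz, so along a subsequence $T_{\pi_k}\to T$ and $\pi_k\to\pi$ uniformly.
The limit is a Lipschitz curve in $K\cap\overline{\xfree}$ with $\pi(0)=x$ and
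$\pi(T)=\lim y_k$. Let $\pi$ be differentiable at $t\in(0,T)$, and let $Q$ be the
closed $\varepsilon$--neighborhood of $F(\pi(t))$. Since $\Gamma_K$ is compact,
$F(z)\subseteq Q$ for all $z\in K$ near $\pi(t)$. Being closed and convex, $Q$
contains the average velocity $(\pi_k(t+s)-\pi_k(t))/s$ for small $s>0$ and large
$k$. Letting $k\to\infty$, then $s\to0$, then $\varepsilon\to0$, we obtain
$\dot\pi(t)\in F(\pi(t))$.
\end{proof}

\section{Cost Estimates from a Positive Hamiltonian}\label{sec:ham}

Given a state $y_0$, a vector $\xi\ne0$ and a radius $r^\star>0$, put
\begin{equation}\label{eqn:g}
    y^\star := y_0+\frac{r^\star}{\|\xi\|}\,\xi,
    \qquad
    g(x) := \|x-y^\star\|-r^\star .
\end{equation}
The function $g$ is $1$--Lipschitz, vanishes at $y_0$, and is negative exactly on
$B_{r^\star}(y^\star)$.

\begin{lemma}\label{lem:cost}
Suppose $h_F(y_0,\xi)>0$. There are $R>0$ and $C\ge1$ such that the ball
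$K:=\{z\in\xspace:\|z-y_0\|\le2R\}$ is compact and, with $\delta:=R/C$, the
following hold for all $x,y$ and all $\pi\in\Pi(x,y)$.
\begin{enumerate}
\item[\rm(a)] If $\pi$ stays in $K$, then
\[
    T_\pi+\|x-y\|\le C\,c_\pi
    \qquad\text{and}\qquad
    c_\pi\le C\big(g(x)-g(y)\big).
\]
\item[\rm(b)] If $c_\pi<\delta$ and one of $x,y$ lies in $B_R(y_0)$, then $\pi$
stays in $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $p(z,v):=-\langle\nabla g(z),v\rangle$ is continuous for
$z\ne y^\star$, and $p(y_0,v)=\langle\xi,v\rangle/\|\xi\|>0$ for $v\in F(y_0)$.
For small $R$ the sets $\Gamma_K$ are compact, and they decrease to
$\{y_0\}\times F(y_0)$ as $R\to0$. So we can fix $R<r^\star/2$ with $K$ compact
and $p>0$ on $\Gamma_K$. As $\psi$ and $p$ are continuous and positive on this
compact set, there is $C\ge1$ with
\[
    1+\|v\|\le C\,\psi(z,v)
    \qquad\text{and}\qquad
    \psi(z,v)\le C\,p(z,v)
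    \qquad\text{on }\Gamma_K .
\]
Since $p(\pi,\dot\pi)=-\frac{d}{dt}g(\pi)$ a.e., integration along $\pi$
gives (a).

If the trajectory in (b) left $K$, it would have a subarc in $K$ with one end in
$B_R(y_0)$ and the other at distance $2R$ from $y_0$. By (a), that subarc alone
would cost more than $R/C=\delta$.
\end{proof}

\section{Discontinuities of Clearance}\label{sec:disc}

\subsection{Waves and Envelopes}
The following notions are those of \cite[Definitions 5.1 and 5.8]{ADL22}.

\begin{definition}
For $\rho>0$, the {\bf wave} of radius $\rho$ is
$W_\rho:=\{x\in\xfree:\clr(x)<\rho\}$. For $x\in\xfree$ of finite clearance, let
\[
    \rho_{min}(x):=\inf\{\rho>0:x\in\partial W_\rho\},
    \qquad
    \rho_{max}(x):=\sup\{\rho>0:x\in\partial W_\rho\},
\]
and let both equal $\infty$ if $\clr(x)=\infty$. The {\bf wave envelope} is
\[
    E:=\{x\in\xfree:\rho_{min}(x)<\rho_{max}(x)\}.
\]
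A point $y_0\in\xobddry$ is an {\bf envelope generator} if it is the limit of
points $x_k\in E$ with $\rho_{min}(x_k)\to0$.
\end{definition}

\subsection{The Envelope Generator Theorem}
The set of {\bf shelf points} is
\[
    \mathcal{S}:=\{y\in\xobddry:\R{\rho}(y)\cap\xfree=\emptyset
        \text{ for some }\rho>0\}.
\]
The two structural hypotheses of \cite{ADL22} at a point $y_0\in\xobddry$ read as
follows.
\begin{itemize}
\item[{\bf(H1)}] There are $\xi$ and $r^\star>0$ such that $h_F(y_0,\xi)>0$ and,
with $y^\star$ as in \eqref{eqn:g},
$B_{r^\star}(y^\star)\cap\xobddry\subseteq\mathcal{S}$.
\item[{\bf(H2)}] There is $r_0>0$ such that $B_r(y_0)\cap\xfree$ is connected for
$0<r<r_0$.
\end{itemize}
Assuming {\bf(H1)}, take $R,C,K,\delta$ from Lemma~\ref{lem:cost} and define the
{\bf local capture basin}
\[
    A:=\{x\in\xfree:\text{some admissible trajectory from $x$ to $\xobst$
        stays in $K$}\}.
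\]
We show that $A$ is closed by the standard argument for capture basins, which
bounds the time and passes to a limit (compare \cite[Section 2.5]{A99} and
\cite{A01}).

\begin{lemma}\label{lem:basin}
If {\bf(H1)} holds, then $A$ is relatively closed in $\xfree$, and
$\clr(x)\le C g(x)$ for all $x\in A$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cost}(a), every admissible trajectory in $K$ has
$T_\pi\le4RC^2$. Since $\xobst$ is closed, the first assertion follows from
Proposition~\ref{prop:compact}.

Given $x\in A$, take an admissible trajectory $\pi$ in $K$ from $x$ to $\xobst$,
stopped at the first point $y$ where it meets $\xobst$. For $t<T_\pi$ we have
$\pi(t)\in\xfree$, and
$d_c(\pi(t),y)\le\int_t^{T_\pi}\psi(\pi,\dot\pi)\to0$ as $t\to T_\pi$. Hence
$y\in\xobddry\setminus\mathcal{S}$, and so $g(y)\ge0$ by {\bf(H1)}.
Lemma~\ref{lem:cost}(a) now gives $\clr(x)\le c_\pi\le Cg(x)$.
\end{proof}

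\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:SH} hold. Suppose that $y_0\in\xobddry$ satisfies
{\bf(H1)} and {\bf(H2)}, and that $\F{\rho}(y_0)$ and $\R{\rho}(y_0)$ both meet
$\xfree$ for every $\rho>0$. Then $y_0$ is an envelope generator. More precisely,
there are $C,\delta>0$ such that every neighborhood of $y_0$ contains a point
$x\in\xfree$ with
\begin{equation}\label{eqn:main}
    \rho_{min}(x)\le\clr(x)\le C\|x-y_0\|<\delta\le\rho_{max}(x).
\end{equation}
\end{theorem}

\begin{proof}
Let $0<r<\min\{r_0,\delta/C\}$, so that $r<R$ and $r/C<\delta$, and put
$V:=B_r(y_0)\cap\xfree$.

By hypothesis there are $u,w\in\xfree$ and admissible trajectories from $u$ to
$y_0$ and from $y_0$ to $w$, each of cost less than $r/C$. By
Lemma~\ref{lem:cost}, both stay in $K$, and $u,w\in V$. The first trajectory
shows that $u\in A$. The second has positive cost because $w\ne y_0$, so
$g(w)<g(y_0)=0$ by Lemma~\ref{lem:cost}(a). Since clearance is nonnegative,
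Lemma~\ref{lem:basin} shows that $w\notin A$.

Thus $A\cap V$ is a nonempty, proper, relatively closed subset of the connected
set $V$. It is therefore not open, so some $x\in A\cap V$ is a limit of points
$z_k\in V\setminus A$. Lemma~\ref{lem:basin} at $x$ and Lemma~\ref{lem:cost}(b)
at $z_k$ give
\[
    \clr(x)\le Cg(x)\le C\|x-y_0\|<\delta\le\clr(z_k).
\]
For every $\rho\in(\clr(x),\delta]$, the wave $W_\rho$ contains $x$ and none of
the $z_k$, so $x\in\partial W_\rho$. This proves \eqref{eqn:main}. In particular
$x\in E\cap B_r(y_0)$ and $\rho_{min}(x)<Cr$, and we let $r\to0$.
\end{proof}

\begin{remark}
The proof uses {\bf(H2)} only along a sequence of radii tending to zero. Nor does
it use the shape of the ball in {\bf(H1)}. It is enough to have a $C^1$ function
$g$ near $y_0$ with $g(y_0)=0$ and $h_F(y_0,-\nabla g(y_0))>0$, such that $g\ge0$
on $\xobddry\setminus\mathcal{S}$ near $y_0$. One rescales $g$ to be
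$1$--Lipschitz near $y_0$, takes $R$ small, and argues as above.
\end{remark}

\begin{ex}
The linear rate in \eqref{eqn:main} cannot be improved. Take the Galaga dynamics
$F\equiv[-1,1]\times\{1\}$ on $\mathbb{R}^2$ from \cite[Example 4.3]{ADL22}, with
$\psi\equiv1$, $\xobst=(-\infty,0]^2$ and $y_0=(0,0)$. For $\xi=(0,1)$ we have
$h_F(y_0,\xi)=1$ and the tangent ball misses the obstacle, so {\bf(H1)} holds.
Hypothesis {\bf(H2)} is clear. For each $t>0$, admissible segments of cost $t$
lead from $(t,-t)$ to $y_0$ and from $y_0$ to $(0,t)$. Hence
Theorem~\ref{thm:main} applies.

Ignoring the obstacle, the states attainable from $x$ at time $t$ form the
segment $[x_1-t,x_1+t]\times\{x_2+t\}$, which meets $\xobst$ exactly when
$x_1\le t\le-x_2$. So for $x\in\xfree$,
\[
    \clr(x)=
    \begin{cases}
        x_1 & \text{if } 0<x_1\le-x_2,\\
        \infty & \text{otherwise.}
    \end{cases}
\]
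It follows that $E=\{(t,-t):t>0\}$, and that
$\rho_{min}(x)=\clr(x)=\|x-y_0\|/\sqrt2$ at every $x\in E$.
\end{ex}

\end{document}
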